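\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The value of a lead-lag relationship between Brownian motions:\\ latency, trading costs and time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a lead-lag relationship is worth to a trader of one asset who receives the price of the other with a delay. The prices are driven by jointly Gaussian Brownian motions with stationary increments. Their cross-spectral density is known and satisfies Szeg\H{o}'s condition; it need not decay, so the pair need not be a semimartingale. We show that, up to symmetries, these models are in one-to-one correspondence with a class of real functions of the lag, which we call angle functions. Under constant volatility, a linear differential equation in the plane, driven by the angle, gives the optimal mean-variance profit rate for every latency and every level of quadratic trading costs. Without costs, and with positive continuous volatility driven by the traded asset and independent noise, an equivalent local martingale measure exists if and only if the angle has finite Dirichlet energy beyond the trader's latency. This energy is then the optimal growth rate. For the multi-scale model of Hayashi and Koike, with correlations bounded away from $\pm1$, we approximate the value by a product over scales. The error bound is explicit, and is relatively small when the latency differs from the lags by much more than the corresponding scales. A limit form of this formula holds for any number of assets.

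\medskip
\noindent\textit{Keywords}: Arbitrage; Inverse scattering; Latency; Lead-lag effect; Multiscale modeling; Price impact.
\end{abstract}

\section{Introduction}

When news reaches one market before another, the returns of the first help to forecast those of the second. Such lead-lag relationships are now measured in milliseconds, and traders pay heavily to shorten the time it takes a price to travel between exchanges (cf.\ Budish, Cramton and Shim \cite{BCS}). Hoffmann, Rosenbaum and Yoshida \cite{HRY} introduced a continuous-time model with a single lag. Hayashi and Koike \cite{HK} showed that every Hermitian function $f$ bounded by one is the cross-spectral density of two Brownian motions, and used this to give each dyadic time scale its own correlation $R_j$ and its own lag $\theta_j$. Estimation of lags is studied in \cite{HRY,HK,HKmulti} and, for order arrival times, in \cite{SHK}.

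Much less is known about the economic content of these parameters. The closest result is that of Hayashi and Koike \cite{HKarb}: under constant volatility and a logarithmic integrability condition on $1-|f|$, a minimal waiting time between trades or proportional transaction costs remove arbitrage. It does not say how much can be earned, how fast one has to be, or which time scales matter to which traders.

The purpose of this paper is to answer these questions for every $f$ satisfying Szeg\H{o}'s condition \eqref{szego}. Our main result is a second parametrization of these models, by a real function $\alpha$ of the lag in place of the complex function $f$ of the frequency. The function $\alpha$ solves the trading problem for all latencies $\ell$ and all quadratic costs at once. If the volatility is constant and $k$ is the trading speed set by the costs, the optimal mean-variance profit rate is
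\[
V(\ell,k)=\frac k4\left(1-|z(\ell)|^2\right),\qquad z'=kH_\alpha z,\quad |z(+\infty)|=1,
\]
where $H_\alpha$ projects the plane onto the line at angle $\alpha+\pi/2$. Without costs, there is no arbitrage at latency $\ell$ exactly when $\frac12\int_\ell^\infty\alpha'^2$ is finite, and this number is the optimal growth rate. We then turn to the multi-scale model. In the asymptotic regime of \cite{HK}, with $\sup_j|R_j|<1$, a scale contributes to the leading term of the value only if its lag exceeds the latency, and we compute its contribution in closed form.

The reduction of trading with quadratic costs to a forecasting problem is due to G\^arleanu and Pedersen \cite{GP}; see also \cite{LN}. The difficulty here is the forecast itself, which calls for a different $2\times2$ Wiener--Hopf factorization at each latency. Even for linear systems with a single delay, such factorizations have been treated by approximation \cite{RTM}. Bank, Dolinsky and R\'asonyi \cite{BDR} solve the case of perfect foresight over a fixed window, with exponential utility. The link between logarithmic growth and information is classical \cite{AIS}, as are semimartingale criteria for Gaussian moving averages (cf.\ \cite{Cheridito}). The splitting of total dependence into two directed parts is due to Geweke \cite{Geweke}; see \cite{WKP} for continuous time.

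Our method belongs to the tradition which connects prediction with inverse spectral problems \cite{deBranges,DM,BD}, and it uses Potapov's idea of representing inner matrix functions by multiplicative integrals \cite{Potapov,AD}. In classical prediction theory the independent variable is the length of an observation window. Here it is the offset between two infinite pasts. For absolutely continuous $\alpha$ this leads to the focusing system of Zakharov and Shabat \cite{ZS}. The closest analogue of our parametrization that we know is the theorem of Alexis, Lin, Mnatsakanyan, Thiele and Wang \cite{ALMTW}, which inverts the discrete $SU(2)$ nonlinear Fourier transform for Szeg\H{o} functions on the circle. On the line our data need not decay, and the potential $\alpha'$ need not be a function. This generality is needed already for the single-lag model.

Section \ref{sec:model} describes the model and the trading problems. Section \ref{sec:main} states the results, and Section \ref{sec:ex} works out two examples. After a summary in Section \ref{sec:summary}, the proofs are given in Section \ref{sec:proofs}.

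\section*{Notation}

We write $(\cF u)(\lambda)=\int u(t)e^{-\ii\lambda t}dt$. For $k>0$ we define a probability measure and a function on $\R$ by
\[
\omega_k(d\lambda)=\frac{k\,d\lambda}{\pi(k^2+\lambda^2)},\qquad \chi_k(\lambda)=\frac{\sqrt{2k}}{k-\ii\lambda},
\]
so that $\omega_k(d\lambda)=|\chi_k|^2d\lambda/(2\pi)$. The norm of $L^2(\omega_k)$ is $\|\cdot\|_k$.

$H^2$ and $H^\infty$ are the scalar, vector or matrix Hardy spaces of $\mathbb H=\{p:\operatorname{Re}p>0\}$. We identify their elements with the boundary values at $p=\ii\lambda$. Thus $H^2=\cF L^2(0,\infty)$, and $m(k)=\int m\,d\omega_k$ for $m\in H^\infty$. An analytic function is called \emph{real} if it is real on $(0,\infty)$. A square matrix function in $H^\infty$ is \emph{inner} if its boundary values are unitary, and \emph{outer} if its determinant is a scalar outer function.

\section{Modeling latency in the continuous-time framework}\label{sec:model}

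\subsection{Prices and information}

Let $f:\R\to\mathbb C$ be measurable, with $|f|\le1$ and $f(-\lambda)=\overline{f(\lambda)}$. By Proposition 2 of \cite{HK} there is a Gaussian process $B=(B^1,B^2)$ with stationary increments whose coordinates are two-sided Brownian motions and which satisfies
\begin{equation}\label{csd}
E\left[\int u\,dB^1\int v\,dB^2\right]=\frac1{2\pi}\int(\cF u)\,\overline{(\cF v)}\,f\,d\lambda
\end{equation}
for real $u,v\in L^2(\R)$. The distribution $c=\cF^{-1}f$ is the cross-covariance of $dB^1_t$ and $dB^2_{t+\theta}$ as a function of $\theta$. We call $f$ \emph{regular} if it satisfies Szeg\H{o}'s condition
\begin{equation}\label{szego}
\int\frac{\log(1-|f(\lambda)|^2)}{1+\lambda^2}\,d\lambda>-\infty.
\end{equation}
This holds whenever $\|f\|_\infty<1$. The multi-scale model of \cite{HK} is
\begin{equation}\label{multi}
f(\lambda)=\sum_{j=0}^\infty R_je^{-\ii\theta_j\lambda}1_{\Lambda_j}(\lambda),\qquad \Lambda_j=\{\lambda:2^j\pi<|\lambda|\le2^{j+1}\pi\}.
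\end{equation}

We consider a trader who knows $f$, is located at the exchange of asset 2, and receives the price of asset 1 with latency $\ell\in\R$. A negative latency means advance information. Let $\mathcal V$ be a $\sigma$-field independent of $B$. The trader's filtration $(\cG_t^\ell)$ is generated by $\mathcal V$, the null sets, all increments of $B^1$ before $t-\ell$ and all increments of $B^2$ before $t$.

\subsection{Two trading problems}

\emph{Trading with costs.} Here the price of asset 2 is $B^2$. A position is a process $Q_t=\int_0^t\dot Q_sds$, where $\dot Q$ is $(\cG^\ell_t)$-progressive and $E\int_0^T\dot Q_t^2dt<\infty$. Its gain $\int_0^TQ\,dB^2$ is defined by integration by parts. With the criterion of \cite{GP}, the value per unit time is
\begin{equation}\label{value}
V(\ell,k)=\lim_{T\to\infty}\frac1T\sup_Q E\left[\int_0^TQ_t\,dB^2_t-\frac12\int_0^T\left(Q_t^2+\frac{\dot Q_t^2}{k^2}\right)dt-\frac{Q_T^2}{2k}\right].
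\end{equation}
The last term is the least risk and cost at which the final position can be unwound. The limit exists by Lemma \ref{lem:value} below. A problem with volatility $\sigma$, risk penalty $\gamma\sigma^2Q^2/2$ and cost $\beta\dot Q^2/2$ reduces to \eqref{value} by scaling: its value is $V(\ell,k)/\gamma$ with $k=\sigma\sqrt{\gamma/\beta}$. Since $V$ is nondecreasing in $k$, we can set
\[
G(\ell)=\lim_{k\to\infty}V(\ell,k)\in[0,\infty].
\]

\emph{Trading without costs.} Here the price of asset 2 solves $dS_t=S_t\sigma_tdB^2_t$ with $S_0=1$. The volatility $\sigma$ is continuous, strictly positive and adapted to the filtration generated by $\mathcal V$ and $B^2$, in which the integral is taken. This allows leverage and rough volatility. We say that there is \emph{no arbitrage at latency $\ell$} on $[0,T]$ if $S$ is a $(\cG^\ell_t)$-local martingale on $[0,T]$ under some equivalent probability measure (cf.\ \cite{DS}).

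\subsection{Angle functions}

Write $e(\alpha)=(\cos\alpha,\sin\alpha)^\top$. For a measurable $\alpha:\R\to\R$, let $H_\alpha(\theta)$ be the orthogonal projection onto the line spanned by $e(\alpha(\theta)+\pi/2)$. We study locally absolutely continuous solutions of
\begin{equation}\label{ode}
\partial_\theta z=pH_\alpha(\theta)z.
\end{equation}
They satisfy
\begin{equation}\label{norm}
\partial_\theta|z|^2=2(\operatorname{Re}p)\,|H_\alpha z|^2.
\end{equation}
Two functions $\alpha,\tilde\alpha$ are \emph{equivalent} if $\tilde\alpha-\alpha$ or $\tilde\alpha+\alpha$ is a.e.\ constant modulo $\pi$. Let $\mathcal A$ be the class of all $\alpha$ for which some locally absolutely continuous $\phi$ satisfies
\begin{equation}\label{classA}
\int_\R\left\{\phi'^2+\sin^2(\alpha-\phi)\right\}d\theta<\infty.
\end{equation}

\begin{proposition}\label{prop:jost}
Let $\alpha\in\mathcal A$ and $k>0$. Equation \eqref{ode} with $p=k$ has a real solution $z_\alpha(\cdot,k)$, unique up to sign, such that $|z_\alpha(\theta,k)|\to1$ as $\theta\to+\infty$.
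\end{proposition}

Set $a_\alpha(k)=\lim_{\theta\to-\infty}|z_\alpha(\theta,k)|$. We call $\alpha\in\mathcal A$ \emph{soliton-free} if there is a real $w\in L^1(\omega_1)$ with $a_\alpha(k)=\exp\int w\,d\omega_k$ for all $k>0$. In other words, $a_\alpha$ is the restriction of an outer function.

Finally, for an open interval $\mathcal I$ we define the \emph{Dirichlet energy} $\cD_\alpha(\mathcal I)=\frac12\int_{\mathcal I}\phi'^2d\theta$ if $\alpha$ agrees a.e.\ on $\mathcal I$, modulo $\pi$, with a locally absolutely continuous $\phi$. If there is no such $\phi$ we set $\cD_\alpha(\mathcal I)=\infty$.

\section{Main results}\label{sec:main}

\subsection{Representation and exact value}

The delayed pair $(B^1_{t-\theta},B^2_t)$ has the spectral matrix
\[
F_\theta(\lambda)=\begin{pmatrix}1&e^{\ii\theta\lambda}f(\lambda)\\ e^{-\ii\theta\lambda}\overline{f(\lambda)}&1\end{pmatrix}.
\]
A \emph{factor} of $F_\theta$ is a square matrix function $Z\in H^\infty$ with $Z^*Z=F_\theta$ a.e.\ on the boundary. Our first theorem says that one real function generates the outer factors for all $\theta$.

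\begin{theorem}\label{thm:rep}
\begin{enumerate}[label={\normalfont(\alph*)}]
\item Let $f$ be regular. There are a measurable $\alpha$ and, for each $\theta\in\R$, a real outer factor $Z_\theta$ of $F_\theta$, whose columns $z^1,z^2$ satisfy
\begin{equation}\label{pair}
\partial_\theta z^1=-p(I-H_\alpha)z^1,\qquad \partial_\theta z^2=pH_\alpha z^2\qquad(p\in\mathbb H).
\end{equation}
The function $\alpha$ is unique up to equivalence. We call it the angle function of $f$.
\item The map $f\mapsto\alpha$ is a bijection from the regular densities, with $f$ and $-f$ identified, onto the equivalence classes of soliton-free elements of $\mathcal A$. Moreover,
\begin{equation}\label{transmission}
a_\alpha(k)^2=\exp\int\log(1-|f|^2)\,d\omega_k.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:value}
Let $f$ be regular, with angle function $\alpha$, and let $\ell\in\R$.
\begin{enumerate}[label={\normalfont(\alph*)}]
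\item For every $k>0$,
\[
V(\ell,k)=\frac k4\left(1-|z_\alpha(\ell,k)|^2\right)=\frac{k^2}2\int_\ell^\infty|H_\alpha(\theta)z_\alpha(\theta,k)|^2d\theta.
\]
\item As identities in $[0,\infty]$,
\begin{equation}\label{sumrule}
G(\ell)=\cD_\alpha(\ell,\infty),\qquad \cD_\alpha(\R)=\frac1{4\pi}\int\log\frac1{1-|f(\lambda)|^2}\,d\lambda.
\end{equation}
\item Let $T>0$. In the market without costs, there is no arbitrage at latency $\ell$ on $[0,T]$ if and only if $\cD_\alpha(\ell,\infty)<\infty$. In that case the maximal expected logarithm of terminal wealth, from unit capital, equals $T\cD_\alpha(\ell,\infty)$.
\item If $\|f\|_\infty\le\rho<1$, then
\[
\frac12\int_\ell^\infty c^2\,d\theta\le G(\ell)\le\frac1{2(1-\rho^2)}\int_\ell^\infty c^2\,d\theta,
\]
where the integral is $\infty$ unless the restriction of $c$ to $(\ell,\infty)$ is a square-integrable function.
\end{enumerate}
\end{theorem}

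These theorems are proved in Sections \ref{pf:rep} and \ref{pf:value}.

\begin{rmk}\label{rmk:swap}
Exchanging the assets replaces $f$ by $\bar f$ and $(z^1,z^2)(\theta)$ by $(z^2,z^1)(-\theta)$. It therefore replaces $\alpha(\theta)$ by $\alpha(-\theta)+\pi/2$. A trader of asset 1 with latency $\ell$ thus has growth rate $\cD_\alpha(-\infty,-\ell)$. When the total in \eqref{sumrule} is finite, it is fixed by $|f|$, and the phase of $f$ only distributes it over the lags. The marginal value of speed at latency $\ell$ is then $\alpha'(\ell)^2/2$ for almost every $\ell$.
\end{rmk}

\begin{rmk}\label{rmk:zs}
Suppose that $\alpha$ is absolutely continuous and put $q=\alpha'$. Writing $z=xe(\alpha)+ye(\alpha+\pi/2)$ turns \eqref{ode} into
\begin{equation}\label{zs}
x'=qy,\qquad y'=py-qx.
\end{equation}
This is the focusing Zakharov--Shabat system with real potential $q$, and the second identity in \eqref{sumrule} is its trace formula in the absence of solitons. This explains our terminology.
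\end{rmk}

\begin{rmk}
Remark 2 of \cite{HK} asserts that the multi-scale model admits arbitrage in a frictionless market whenever a lead-lag relationship is present. This is not so when finitely many $R_j$ are nonzero and all $|R_j|<1$. Then $\cD_\alpha(\R)<\infty$ by \eqref{sumrule}. By the proof of Theorem \ref{thm:value}(c), each $B^\nu$ is a Brownian motion with a stationary Gaussian drift in the joint filtration. The covariation of $B^1$ and $B^2$ vanishes because $c$ is bounded, so Girsanov's theorem gives a local martingale measure for both assets together.
\end{rmk}

The value is stable under errors in $f$, uniformly in the latency. Hence an $L^2(\omega_k)$-estimate of $f$ gives an estimate of the whole curve $V(\cdot,k)$.

\begin{proposition}\label{prop:stable}
If $\|f\|_\infty,\|g\|_\infty\le\rho<1$, the corresponding values satisfy
\[
\sup_{\ell\in\R}|V_f(\ell,k)-V_g(\ell,k)|\le\frac{k}{2(1-\rho^2)^2}\left(\|f\|_k+\|g\|_k\right)\|f-g\|_k.
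\]
\end{proposition}

\subsection{Scale-by-scale formulas}

For model \eqref{multi} we set $L_j=-\log(1-R_j^2)$ and $w_j(k)=\frac k4\omega_k(\Lambda_j)$. As $k\to\infty$, $w_j(k)$ increases to $w_j(\infty):=2^{j-1}$.

\begin{theorem}\label{thm:scale}
Let $f$ be given by \eqref{multi} with $\rho=\sup_j|R_j|<1$, and put
\[
\mathcal R(\ell,k)=\frac3{\sqrt{1-\rho^2}}\Big(\sum_jw_j(k)L_j\Big)^{1/2}\sum_j|R_j|\sqrt{w_j(k)}\,\min\left\{1,\frac3{\sqrt{2^j|\theta_j-\ell|}}\right\}.
\]
For all $\ell\in\R$ and $k>0$,
\begin{equation}\label{product}
\left|V(\ell,k)-\frac k4\Big(1-\prod_{j:\theta_j>\ell}(1-R_j^2)^{\omega_k(\Lambda_j)}\Big)\right|\le\mathcal R(\ell,k).
\end{equation}
If $\sum_j2^jR_j^2<\infty$, then also $\big|G(\ell)-\sum_{j:\theta_j>\ell}2^{j-1}L_j\big|\le\mathcal R(\ell,\infty)$.
\end{theorem}

The asymptotic theory of \cite{HK} has finest resolution $\tau_J=2^{-J-1}$ and counts the levels from the finest one:
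\[
f_J(\lambda)=\sum_{j=1}^{J+1}R_je^{-\ii\theta_j\lambda}1_{\Lambda_{J-j+1}}(\lambda).
\]
Let $V_J$ and $G_J$ be the values for $f_J$.

\begin{corollary}\label{cor}
Suppose that $R_j$ and $\theta_j$ do not depend on $J$, that $\sup_j|R_j|<1$, and that $\ell\ne\theta_j$ for all $j$. For every $\kappa>0$, as $J\to\infty$,
\begin{align*}
\tau_JV_J(\ell,\kappa/\tau_J)&\to\frac\kappa4\Big(1-\prod_{j:\theta_j>\ell}(1-R_j^2)^{\omega_\kappa(\Lambda_{-j})}\Big),\\
\tau_JG_J(\ell)&\to\sum_{j:\theta_j>\ell}2^{-j-1}\log\frac1{1-R_j^2}.
\end{align*}
\end{corollary}

\begin{rmk}
The limiting value is a step function of the latency, and its steps are at the lags estimated in \cite{HK}. The exponents $\omega_k(\Lambda_j)$ in \eqref{product} are largest when $2^j\pi$ is comparable to $k$, and they decay geometrically on both sides. Traders with different costs therefore draw their profit from different time scales, in the spirit of the heterogeneous market hypothesis \cite{Muller}.
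\end{rmk}

The limit formula needs neither dyadic bands nor the restriction to two assets. Let $F(\lambda)$ be a measurable positive semidefinite $d\times d$ matrix with unit diagonal and $F(-\lambda)=\overline{F(\lambda)}$. Let $\varphi_1,\dots,\varphi_d$ be real, odd and differentiable almost everywhere. Consider $d$ jointly Gaussian Brownian motions such that $B^a$ and $B^b$ have the cross-spectral density
\[
F^{(n)}_{ab}=F_{ab}\,e^{-\ii n(\varphi_b-\varphi_a)}.
\]
Thus asset $a$ has group delay $n\varphi_a'(\lambda)$ at frequency $\lambda$. Let $V_n(k)$ be the value \eqref{value} for a trader of asset $d$ who observes each asset $a$ with latency $n\ell_a$, where $\ell_d=0$.

\begin{theorem}\label{thm:many}
Suppose that $\int\log\det F\,d\omega_1>-\infty$ and that the $d$ numbers $\varphi_a'(\lambda)+\ell_a$ are distinct for almost every $\lambda$. Put $A(\lambda)=\{a:\varphi'_a(\lambda)+\ell_a<\varphi_d'(\lambda)\}$. Then, for every $k>0$,
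\[
\lim_{n\to\infty}V_n(k)=\frac k4\left(1-\exp\int\log\frac{\det F_{A(\lambda)\cup\{d\}}(\lambda)}{\det F_{A(\lambda)}(\lambda)}\,\omega_k(d\lambda)\right),
\]
where $F_A$ is the principal submatrix indexed by $A$ and $\det F_\emptyset=1$.
\end{theorem}

The ratio of determinants is the fraction of the variance of asset $d$, at frequency $\lambda$, that is left unexplained by the prices which arrive in time.

\section{Illustration}\label{sec:ex}

\emph{A single lag.} Let $f=Re^{-\ii\theta_0\lambda}$ with $|R|<1$, as in \cite{HRY}. The angle function is a step of height $\arcsin R$ at $\theta_0$. Indeed, take $\alpha=-\arcsin(R)1_{(-\infty,\theta_0)}$ and solve \eqref{pair} from $z^1(\theta_0)=(R,\sqrt{1-R^2})^\top$ and $z^2(\theta_0)=(1,0)^\top$. This gives factors of $F_\theta$ with constant determinant. Hence
\[
V(\ell,k)=\frac{kR^2}4\left(1-e^{-2k(\theta_0-\ell)_+}\right).
\]
The jump has infinite energy, so the frictionless market is free of arbitrage exactly when $\ell\ge\theta_0$.

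\emph{Gradual adjustment.} Let $f=R\beta/(\beta+\ii\lambda)$ with $0<R\le1$ and $\beta>0$. Put $s=\beta\theta+s_0$, where $s_0\ge0$ and $\cosh s_0=1/R$, and let $q(\theta)=\beta1_{\{\theta>0\}}/\cosh s$. For $\theta\ge0$, system \eqref{zs} is solved by
\[
x=\frac{p+\beta\tanh s}{p+\beta},\qquad y=\frac{\beta}{(p+\beta)\cosh s}.
\]
At $\theta=0$ the function $x$ is outer and $y$ has boundary value $f$. With $z^1(0)=e(\alpha(0)+\pi/2)$, the construction in Step 5 of Section \ref{pf:rep} shows that the angle function of $f$ has derivative $q$. Hence
\[
V(\ell,k)=\frac{\beta k^2}{2(k+\beta)^2}\left\{1-\tanh(\beta\ell+s_0)\right\},\qquad \ell\ge0.
\]
If $R<1$, the choice $-s_0$ in place of $s_0$ gives an element of $\mathcal A$ for which $a_\alpha$ vanishes at $k=\beta\tanh s_0$. So the soliton-free condition cannot be dropped from Theorem \ref{thm:rep}.

\section{Summary}\label{sec:summary}

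We have shown that every regular Gaussian lead-lag relationship between two Brownian motions is described, up to sign, by one angle function. This function gives the value of the relationship for all latencies and quadratic costs, and its Dirichlet energy decides whether there is arbitrage. In the asymptotic regime of the multi-scale model, the scale-by-scale lags are the latencies at which the value drops.

Our trader knows the model and the whole past, and has no delay in the traded asset. The results with costs assume constant volatility and the mean-variance criterion \eqref{value}, and they do not cover proportional costs. The bound in Theorem \ref{thm:scale} is not informative for scales longer than the distance between their lag and the latency; there one has to use Theorem \ref{thm:value}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:jost}}

Write $H=H_\alpha$. The determinant of two solutions is a multiple of $e^{k\theta}$, because $H$ has trace one. So the solutions which are bounded at $+\infty$ form a space of dimension at most one. By \eqref{norm}, the norm of a nonzero bounded solution increases to a positive limit. It remains to find such a solution.

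Take $\phi$ as in \eqref{classA} and put $s=|\sin(\alpha-\phi)|$. For $\Theta\in\R$ let $z$ be the solution with $z(\Theta)=e(\phi(\Theta))$. By \eqref{norm}, $|z|\le1$ on $(-\infty,\Theta]$ and $\int_{-\infty}^\Theta|Hz|^2\le1/(2k)$. We have $|He(\phi)|=|(I-H)e(\phi+\pi/2)|=s$. Hence $x=z^\top e(\phi)$ satisfies
\[
|x'|=\left|k(Hz)^\top He(\phi)+\phi'z^\top e(\phi+\pi/2)\right|\le ks|Hz|+|\phi'|(|Hz|+s)
\]
on $(-\infty,\Theta]$. By the Schwarz inequality and \eqref{classA}, there is $\theta_0$ such that $\int_{\theta_0}^\Theta|x'|\le1/2$ for all $\Theta>\theta_0$. Since $x(\Theta)=1$, we get $1/2\le|z(\theta_0)|\le1$. A subsequential limit as $\Theta\to\infty$ is a nonzero solution bounded by one.\qed

\subsection{Proof of Theorem \ref{thm:rep}}\label{pf:rep}

We use the factorization theorem of Wiener and Masani \cite{WM} and Helson and Lowdenslager \cite{HL}, in the following form (see also \cite{RR}). \emph{Let $F$ be a bounded measurable positive semidefinite $d\times d$ function with $\int\log\det F\,d\omega_1>-\infty$. Then $F$ has an outer factor $Z$, unique up to a constant unitary matrix on the left. The space $ZH^2$ is dense in $H^2$, and every factor of $F$ equals $MZ$ with $M$ inner.}

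If $F(-\lambda)=\overline{F(\lambda)}$, then $\overline{Z(\bar p)}$ is also an outer factor. So the outer factor with $Z(1)$ positive definite is real, and real outer factors are unique up to an orthogonal matrix.

\begin{lemma}\label{lem:predict}
Let $F$ be as above, with real outer factor $Z$. Let $Y$ be a centered Gaussian process with stationary increments and spectral matrix $F$, in the sense of \eqref{csd}. Put $\xi^a=\sqrt{2k}\int_0^\infty e^{-kt}dY^a_t$. The conditional covariance matrix of $(\xi^a)_a$ given the increments of $Y$ before time $0$ is $Z(k)^\top Z(k)$. Its determinant is $\exp\int\log\det F\,d\omega_k$, and its $a$-th diagonal entry equals
\begin{equation}\label{variational}
\inf\left\{\frac1{2\pi}\int w^*Fw\,d\lambda:\ w\in\chi_k\mathsf e_a+H^2\right\},
\end{equation}
where $\mathsf e_a$ is the $a$-th coordinate vector.
\end{lemma}

\begin{proof}
Associate with $\sum_a\int u_a\,dY^a$ the function $w(\lambda)=(\cF u)(-\lambda)$. The squared norm of this variable is $\frac1{2\pi}\int w^*Fw=\frac1{2\pi}\int|Zw|^2$. We may allow complex $u$, since this does not change the projection of a real variable. The past corresponds to $w\in H^2$, and $\xi^a$ to $w=\chi_k\mathsf e_a$. This gives \eqref{variational}. After multiplication by $Z$ the past becomes dense in $H^2$. In
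\[
\chi_kZ\mathsf e_a=\sqrt{2k}\,\frac{Z(p)-Z(k)}{k-p}\mathsf e_a+\chi_kZ(k)\mathsf e_a,
\]
the first term is in $H^2$ and the second is orthogonal to $H^2$. So the prediction errors have Gram matrix $Z(k)^\top Z(k)$. The determinant formula holds because $\det Z$ is outer.
\end{proof}

Let $f$ be regular, and let $a(k)>0$ be the square root of the right side of \eqref{transmission}. For each $\theta$ choose a real outer factor $Z_\theta=(z^1,z^2)$ of $F_\theta$. Its columns have norm one on the boundary, so they have norm at most one in $\mathbb H$. Also,
\begin{equation}\label{hadamard}
a(k)=|\det Z_\theta(k)|\le|z^1(\theta,k)|\,|z^2(\theta,k)|.
\end{equation}

\medskip\noindent\textbf{Step 1: transfer matrices.}
Let $\theta'=\theta+\delta$ with $\delta>0$. Then $Z_\theta\diag(e^{-\delta p},1)$ is a factor of $F_{\theta'}$, and $Z_{\theta'}\diag(1,e^{-\delta p})$ is a factor of $F_\theta$. So there are real inner functions $M=M_{\theta,\theta'}$ and $N$ with
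\begin{equation}\label{transfer}
Z_\theta\diag(e^{-\delta p},1)=MZ_{\theta'},\qquad Z_{\theta'}\diag(1,e^{-\delta p})=NZ_\theta.
\end{equation}
It follows that $MN=e^{-\delta p}I$, that $\det M=\pm e^{-\delta p}$, and that $M_{\theta,\theta''}=M_{\theta,\theta'}M_{\theta',\theta''}$ for $\theta<\theta'<\theta''$.

Almost everywhere on the imaginary axis, $M(p)=e^{-\delta p}N(p)^*=e^{-\delta p}N(-p)^\top$. The last expression is analytic in the left half-plane and bounded there by $e^{\delta|p|}$. By Morera's theorem $M$ extends to an entire function with $\|M(p)\|\le e^{\delta|p|}$. In particular $M(0)$ is orthogonal. Keeping $Z_0$ fixed, multiply each other $Z_\theta$ by an orthogonal matrix so that $M_{0,\theta}(0)=I$ for $\theta>0$ and $M_{\theta,0}(0)=I$ for $\theta<0$. Then $M_{\theta,\theta'}(0)=I$ and $\det M_{\theta,\theta'}=e^{-\delta p}$ for all $\theta<\theta'$.

Put $K_{\theta,\theta'}=-M'_{\theta,\theta'}(0)$. This real matrix is additive over adjacent intervals. It is symmetric because $M$ is unitary on the imaginary axis, and positive semidefinite because $M$ is a contraction for $p>0$. Its trace is $\delta$. Hence $K_{\theta,\theta'}=\int_\theta^{\theta'}H$ for a measurable positive semidefinite $H$ of trace one. Cauchy's estimates on the circle $|p|=1/\delta$ give
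\[
M_{\theta,\theta+\delta}(p)=I-p\int_\theta^{\theta+\delta}H+O(\delta^2|p|^2)\qquad(\delta|p|\le1/2).
\]
By \eqref{transfer}, for each $p\in\mathbb H$ the columns $z^1,z^2$ are Lipschitz in $\theta$ and satisfy \eqref{pair} with $H$ in place of $H_\alpha$.

\medskip\noindent\textbf{Step 2: $H$ is a projection.}
Let $h(\theta)\ge0$ be the smaller eigenvalue of $H(\theta)$. It is also the smaller eigenvalue of $I-H(\theta)$. For $p=k$, the differential equations show that $|z^2|$ grows, and $|z^1|$ decays, at exponential rate at least $kh$. Both are bounded by one, so
\[
|z^2(0,k)|\le\exp\Big(-k\int_0^\infty h\Big),\qquad |z^1(0,k)|\le\exp\Big(-k\int_{-\infty}^0h\Big).
\]
By \eqref{hadamard},
\[
\int_\R h\,d\theta\le-\frac{\log a(k)}k=\frac1{2\pi}\int\frac{-\log(1-|f|^2)}{k^2+\lambda^2}\,d\lambda.
\]
The right side tends to zero as $k\to\infty$, by \eqref{szego} and dominated convergence. So $H$ is a.e.\ a projection of rank one, that is, $H=H_\alpha$ for a measurable $\alpha$.

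\medskip\noindent\textbf{Step 3: uniqueness.}
Let $(\tilde Z_\theta,\tilde\alpha)$ also satisfy (a). Then $\tilde Z_\theta=O_\theta Z_\theta$ with $O_\theta$ orthogonal, and the transfer matrices are $\tilde M_{\theta,\theta'}=O_\theta M_{\theta,\theta'}O_{\theta'}^\top$. By \eqref{pair}, both $e^{\theta p}\tilde z^1$ and $\tilde z^2$ solve \eqref{ode} for $\tilde\alpha$. So $\tilde M_{\theta,\theta'}$ is the propagator of that equation from $\theta'$ back to $\theta$, and $\tilde M_{\theta,\theta'}(0)=I$. Hence $O_\theta$ is a constant $O$, and $H_{\tilde\alpha}=OH_\alpha O^\top$ a.e. This means that $\alpha$ and $\tilde\alpha$ are equivalent, and (a) is proved.

\medskip\noindent\textbf{Step 4: boundary conditions and injectivity.}
By Lemma \ref{lem:predict}, $|z^2(\theta,k)|^2$ is the conditional variance of $\sqrt{2k}\int_0^\infty e^{-kt}dB^2_t$ given $\cG^\theta_0$. As $\theta\to-\infty$, it decreases to the conditional variance given the past of $B^2$ and the whole of $B^1$. The residual of $B^2$ after projection on $B^1$ has spectral density $1-|f|^2$. So Lemma \ref{lem:predict} with $d=1$ gives $|z^2(-\infty,k)|=a(k)$. By symmetry $|z^1(+\infty,k)|=a(k)$. Since $a(k)>0$, \eqref{hadamard} now forces
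\begin{equation}\label{boundary}
|z^2(+\infty,k)|=|z^1(-\infty,k)|=1.
\end{equation}
Write $z^2(\cdot,k)=re(\phi_k)$ with $r>0$ and $\phi_k$ locally Lipschitz. Equation \eqref{ode} becomes
\[
(\log r)'=k\sin^2(\phi_k-\alpha),\qquad \phi_k'=k\sin(\phi_k-\alpha)\cos(\phi_k-\alpha).
\]
Hence, for $-\infty\le\ell<\infty$,
\begin{equation}\label{polar}
\int_\ell^\infty\phi_k'^2\,d\theta\le k^2\int_\ell^\infty\sin^2(\phi_k-\alpha)\,d\theta=-k\log|z^2(\ell,k)|.
\end{equation}
Taking $\ell=-\infty$ shows that $\alpha\in\mathcal A$. By \eqref{boundary}, $z^2(\cdot,k)=\pm z_\alpha(\cdot,k)$. So $a_\alpha=a$, which proves \eqref{transmission} and shows that $\alpha$ is soliton-free.

In the same way, $z^1(-\theta,k)=\pm z_{\check\alpha}(\theta,k)$ with $\check\alpha(\theta)=\alpha(-\theta)+\pi/2$. The columns of $Z_0$ are analytic and do not vanish on $(0,\infty)$, so $\alpha$ determines each of them up to one sign. It therefore determines $f=z^1(0,\cdot)^*z^2(0,\cdot)$ up to sign. Conversely, changing the sign of $z^1$ shows that $f$ and $-f$ have the same angle function.

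\medskip\noindent\textbf{Step 5: surjectivity.}
Now let $\alpha\in\mathcal A$ be given. Let $M_{\theta,\theta'}(p)$ be the propagator of \eqref{ode} from $\theta'$ back to $\theta\le\theta'$. By \eqref{norm} it is a real inner function. Put $r_\theta=|z_\alpha(\theta,1)|$ and $u_\theta=z_\alpha(\theta,1)/r_\theta$. For $\theta\le\Theta\le\Theta'$, unitarity on the boundary and the Poisson formula give
\begin{equation}\label{cauchy}
\|M_{\theta,\Theta'}u_{\Theta'}-M_{\theta,\Theta}u_\Theta\|_{L^2(\omega_1)}^2=2-2u_\Theta^\top M_{\Theta,\Theta'}(1)u_{\Theta'}=2-2\frac{r_\Theta}{r_{\Theta'}}.
\end{equation}
Since $r_\Theta\to1$, the functions $M_{\theta,\Theta}u_\Theta$ converge in $L^2(\omega_1)$, hence also pointwise in $\mathbb H$, as $\Theta\to\infty$. The limit $z^2(\theta,\cdot)$ is real, lies in $H^\infty$, has norm one a.e.\ on the boundary, and solves \eqref{ode}. Taking $\Theta=\theta$ and $\Theta'\to\infty$ in \eqref{cauchy} shows that $z^2(\theta,\cdot)-u_\theta\to0$ in $L^2(\omega_1)$ as $\theta\to+\infty$. Hence $|z^2(+\infty,k)|=1$, and $z^2(\cdot,k)=\pm z_\alpha(\cdot,k)$ for every $k$.

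The same construction for $\check\alpha$ gives, after reversing $\theta$, a solution $z^1$ of the first equation in \eqref{pair}. It has the same analytic properties, and $|z^1(-\infty,k)|=1$. Put $Z_\theta=(z^1,z^2)$. By \eqref{pair}, $\det Z_\theta$ does not depend on $\theta$. For $p=k$, both $|H_\alpha z^2|$ and $|(I-H_\alpha)z^1|$ are square-integrable in $\theta$, by \eqref{norm}. So they tend to zero together along some sequence $\theta\to-\infty$. Along it,
\[
|\det Z_\theta(k)|=|z^1(\theta,k)|\,|z^2(\theta,k)|+o(1)\to a_\alpha(k).
\]
Suppose that $\alpha$ is soliton-free. We may take the function $w$ in the definition to be even. Then $\det Z_\theta$ agrees on $(0,\infty)$, up to one sign, with the real outer function of boundary modulus $e^w$. Hence $Z_\theta$ is outer.

Define $f=z^1(0,\cdot)^*z^2(0,\cdot)$ on the boundary. It is Hermitian, and $1-|f|^2=|\det Z_0|^2$, so it is regular. The functions $e^{\theta p}z^1$ and $z^2$ evolve under the same propagator, which is unitary on the boundary. Therefore $z^1(\theta,\cdot)^*z^2(\theta,\cdot)=e^{\ii\theta\lambda}f$. So $Z_\theta$ is a real outer factor of $F_\theta$ for every $\theta$, and $\alpha$ is the angle function of $f$.\qed

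\subsection{Proof of Theorem \ref{thm:value}}\label{pf:value}

Let $U_t$ be the unitary time shift on the Gaussian space spanned by the increments of $B$. On this space, conditional expectation given $\cG^\ell_t$ is an orthogonal projection $\Pi_t$, and $\Pi_t=U_t\Pi_0U_{-t}$. We write $\|\cdot\|$ for the norm of $L^2(P)$. Let $\xi^1,\xi^2$ be the variables of Lemma \ref{lem:predict} for $Y_t=(B^1_{t-\ell},B^2_t)$. Put
\[
y_k=\int_0^\infty ke^{-kt}dB^2_t=\sqrt{k/2}\,\xi^2,\qquad m_k=\Pi_0y_k.
\]
The next lemma is the completion of squares behind \cite{GP}. Its proof applies to any number of assets.

\begin{lemma}\label{lem:value}
We have $V(\ell,k)=\frac12\|m_k\|^2=\frac k4\{1-\Var(\xi^2\mid\cG_0^\ell)\}$.
\end{lemma}

\begin{proof}
The map $Q\mapsto\psi=Q+\dot Q/k$ is a bijection from the positions onto the square-integrable progressive processes, with inverse $Q_t=\int_0^tke^{-k(t-s)}\psi_sds$. We have
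\[
\int_0^T\psi^2dt=\int_0^T\Big(Q^2+\frac{\dot Q^2}{k^2}\Big)dt+\frac{Q_T^2}k,\qquad \int_0^TQ\,dB^2=\int_0^T\psi_s\int_s^Tke^{-k(t-s)}dB^2_t\,ds.
\]
So the optimal choice is $\psi_s=\Pi_s\int_s^Tke^{-k(t-s)}dB^2_t$, and the supremum in \eqref{value} is $\frac12\int_0^T\|\psi_s\|^2ds$. Since $\|\psi_s-U_sm_k\|^2\le\frac k2e^{-2k(T-s)}$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $\cK,\cK'$ be closed subspaces of a Hilbert space. Suppose that the orthogonal projection $C:\cK\to\cK'$ has norm at most $\rho<1$. Let $\xi\in\cK$ be a unit vector, and let $v$ be its squared distance from $\cK'+(\cK\ominus\R\xi)$. Then
\[
\frac1v=\langle\xi,(I-C^*C)^{-1}\xi\rangle,\qquad \|C\xi\|^2\le1-v\le-\log v\le\frac{\|C\xi\|^2}{1-\rho^2}.
\]
\end{lemma}

\begin{proof}
The number $v$ is the minimum of $\langle x,(I-C^*C)x\rangle$ over $x\in\cK$ with $\langle x,\xi\rangle=1$. This gives the formula, and $x=\xi$ gives the first inequality. The others follow from $1-v\le-\log v\le1/v-1$ and $(I-C^*C)^{-1}=I+C^*(I-CC^*)^{-1}C$.
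\end{proof}

\noindent\textbf{Proof of (a).}
By Lemma \ref{lem:predict} and Step 4 above, $\Var(\xi^2\mid\cG_0^\ell)=|z_\alpha(\ell,k)|^2$. Now apply Lemma \ref{lem:value} and \eqref{norm}.

\medskip\noindent\textbf{Proof of (b).}
Suppose that $G(\ell)<\infty$. The right side of \eqref{polar} equals $-\frac k2\log(1-4V(\ell,k)/k)$, which tends to $2G(\ell)$. Choose $\phi_k(\ell)\in[0,2\pi)$. Along a sequence $k\to\infty$, the functions $\phi_k$ converge locally uniformly on $[\ell,\infty)$, and their derivatives converge weakly in $L^2$. The limit $\phi$ satisfies $\int_\ell^\infty\phi'^2\le2G(\ell)$. By \eqref{polar}, $\sin(\phi-\alpha)=0$ a.e.\ on $(\ell,\infty)$. Hence $\cD_\alpha(\ell,\infty)\le G(\ell)$.

Conversely, suppose that $\cD_\alpha(\ell,\infty)<\infty$. On $(\ell,\infty)$ we may take $\alpha$ absolutely continuous, with $q=\alpha'\in L^2$, and use \eqref{zs}. Since $y$ is bounded,
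\[
ky(\theta)=\int_\theta^\infty ke^{-k(s-\theta)}q(s)x(s)\,ds.
\]
As $|x|\le1$, part (a) and Young's inequality give $V(\ell,k)=\frac12\int_\ell^\infty(ky)^2\le\frac12\int_\ell^\infty q^2$. This proves the first identity in \eqref{sumrule}.

Exchanging two suprema and using the monotonicity of $V$ in $k$, we get
\[
\cD_\alpha(\R)=\sup_\ell G(\ell)=\lim_{k\to\infty}\frac k4\left(1-a_\alpha(k)^2\right).
\]
By \eqref{transmission}, $a_\alpha(k)^2=e^{-4t_k/k}$ with
\[
t_k=\frac1{4\pi}\int\frac{k^2}{k^2+\lambda^2}\log\frac1{1-|f|^2}\,d\lambda.
\]
The numbers $t_k$ increase to the right side of the second identity. Whether this limit is finite or infinite, $\frac k4(1-e^{-4t_k/k})$ has the same limit.

\medskip\noindent\textbf{Proof of (c).}
Integration by parts gives
\begin{equation}\label{laplace}
m_k=\int_0^\infty k^2e^{-kt}\,\Pi_0B^2_t\,dt.
\end{equation}
Suppose that $G(\ell)<\infty$. Then $m_k$ has a weak limit $\mu$ along a sequence $k\to\infty$. Let $\mu_t$ be a progressive version of $U_t\mu$. For $t>0$ we have $\int_0^tU_sy_k\,ds\to B^2_t$ in $L^2$, and $\Pi_0U_sy_k=\Pi_0U_sm_k$ for $s\ge0$. Therefore $\Pi_0B^2_t=\Pi_0\int_0^t\mu_sds$. By stationarity, $W_t=B^2_t-\int_0^t\mu_sds$ is a continuous $(\cG^\ell_t)$-martingale. Its quadratic variation is $t$, so it is a Brownian motion. By \eqref{laplace}, $m_k=\Pi_0\int_0^\infty ke^{-kt}\mu_tdt\to\mu$ in $L^2$. Hence $\|\mu\|^2=2G(\ell)$.

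The process $\mu_t$ is stationary and Gaussian. By Jensen's inequality, Novikov's condition holds on all sufficiently short intervals. So $D_t=\exp(-\int_0^t\mu\,dW-\frac12\int_0^t\mu^2ds)$ is a martingale \cite[Corollary 3.5.14]{KS}. Under $D_T\,dP$, the process $B^2$ is a Brownian motion and $S$ is a local martingale. Investing the fraction $\mu_t/\sigma_t$ of wealth in $S$ produces the wealth $1/D_t$, and $E[-\log D_T]=TG(\ell)$. For any other positive wealth process $X$ with $X_0=1$, the product $XD$ is a supermartingale. So $E\log(X_TD_T)\le0$, which proves optimality.

Now suppose that $G(\ell)=\infty$. By \eqref{laplace}, $\|\Pi_0B^2_t\|/t$ is unbounded on $(0,\infty)$. It is at most $t^{-1/2}$, so there is a sequence $\Delta\to0$ along which $b_\Delta=\|\Pi_0B^2_\Delta\|$ satisfies $b_\Delta/\Delta\to\infty$. Put $n=\lfloor T/\Delta\rfloor$ and $\zeta_i=U_{i\Delta}\Pi_0B^2_\Delta/b_\Delta$. Each $\zeta_i$ is standard normal and $\cG^\ell_{i\Delta}$-measurable. We have
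\[
\Sigma_\Delta:=\sum_{i=0}^{n-1}\zeta_i\left(B^2_{(i+1)\Delta}-B^2_{i\Delta}\right)=b_\Delta\sum_{i=0}^{n-1}\zeta_i^2+\Sigma_\Delta',
\]
where $\Sigma'_\Delta$ is a sum of martingale differences with $E[\Sigma_\Delta'^2]\le T$. If $\sum_i\zeta_i^2\le\varepsilon n$, then at least half of the $\zeta_i^2$ are at most $2\varepsilon$. By the Markov inequality this has probability at most $2P(\zeta_0^2\le2\varepsilon)$. Hence $\Sigma_\Delta\to\infty$ in probability.

Assume that $S$ is a $(\cG^\ell_t)$-local martingale under some $P^*\sim P$. The integral $B^2=\int(\sigma S)^{-1}dS$ is the limit in probability of the same Riemann sums in either filtration and under either measure. So $B^2$ is a $(\cG^\ell_t)$-Brownian motion under $P^*$. Then $\Sigma_\Delta$ is the terminal value of a continuous $P^*$-local martingale with quadratic variation $\Delta\sum_i\zeta_i^2$. This quadratic variation is bounded in $P$-probability, hence in $P^*$-probability. Thus $\Sigma_\Delta$ is bounded in probability, a contradiction. Together with (b) this proves (c).

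\medskip\noindent\textbf{Proof of (d).}
Let $\mathcal P^1$ and $\mathcal P^2$ be the closed spans of the increments of $B^1$ before $-\ell$ and of $B^2$ before $0$. Apply Lemma \ref{lem:angle} with $\cK=\mathcal P^2\oplus\R\xi^2$ and $\cK'=\mathcal P^1$. By \eqref{csd},
\[
\frac k4\|C\xi^2\|^2=\frac12\int_\ell^\infty c_k^2\,d\theta,\qquad c_k=\cF^{-1}\Big(\frac{kf}{k-\ii\lambda}\Big).
\]
The function $c_k$ is the convolution of $c$ with $ke^{kt}1_{\{t<0\}}$. If $c$ is square-integrable on $(\ell,\infty)$, then $c_k\to c$ in $L^2(\ell,\infty)$. Otherwise $\int_\ell^\infty c_k^2\to\infty$, since $c_k\to c$ as distributions and a bounded subsequence would have a weak limit in $L^2$. The claim follows from Lemmas \ref{lem:value} and \ref{lem:angle}.\qed

\subsection{Proofs of Proposition \ref{prop:stable}, Theorem \ref{thm:scale} and Corollary \ref{cor}}

Fix $k$. Replacing $f$ by $e^{\ii\ell\lambda}f$, we may assume that $\ell=0$. On the convex set of Hermitian $f$ with $\|f\|_\infty<1$, define
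\begin{gather*}
\Gamma(f)=-\log\Var(\xi^2\mid\cG^0_0),\qquad \check\Gamma(f)=-\log\Var(\xi^1\mid\cG^0_0,\xi^2),\\
\cE(f)=-\int\log(1-|f|^2)\,d\omega_k.
\end{gather*}
Then $V=\frac k4(1-e^{-\Gamma})$. The determinant formula in Lemma \ref{lem:predict} gives Geweke's identity
\begin{equation}\label{geweke}
\Gamma+\check\Gamma=\cE.
\end{equation}
Both $\Gamma$ and $\check\Gamma$ are nonnegative. The key point is that \emph{both are convex in $f$}. Indeed, by \eqref{csd} the mean square error of a fixed linear predictor is affine in $f$. Each conditional variance is an infimum of such functions, so it is concave, and minus its logarithm is convex.

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Identify $\mathcal P^1$ and $\mathcal P^2\oplus\R\xi^2$ with fixed subspaces of $L^2(\R)$. The operator $C$ of Lemma \ref{lem:angle} is then linear in $f$, with norm at most $\|f\|_\infty$. So $\Gamma$ is smooth on its domain in $L^\infty$. By \eqref{geweke} and convexity, for $\|f\|_\infty\le\rho$ and bounded Hermitian $h$,
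\[
0\le D^2\Gamma(f)[h,h]\le D^2\cE(f)[h,h]\le\frac{4\|h\|_k^2}{(1-\rho^2)^2}.
\]
Since $\Gamma\ge0=\Gamma(0)$, we have $D\Gamma(0)=0$. The Schwarz inequality for the form $D^2\Gamma$ gives
\[
|D\Gamma(f)[h]|=\Big|\int_0^1D^2\Gamma(tf)[f,h]\,dt\Big|\le\frac{4\|f\|_k\|h\|_k}{(1-\rho^2)^2}.
\]
Integrate along the segment from $f$ to $g$, and use $|V_f-V_g|\le\frac k4|\Gamma(f)-\Gamma(g)|$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $f=f_++f_-$, where $f_+$ and $f_-$ are Hermitian, $f_+f_-=0$ a.e.\ and $\|f\|_\infty<1$. If $\check\Gamma(f_+)\le\eta^2$ and $\Gamma(f_-)\le\eta^2$, then
\[
|\Gamma(f)-\cE(f_+)|\le3\eta\sqrt{\cE(f)}.
\]
\end{lemma}

\begin{proof}
We have $\cE(f)=\cE(f_+)+\cE(f_-)$. Both $\Gamma(f)$ and $\cE(f_+)$ lie in $[0,\cE(f)]$, so we may assume $0<\eta^2\le\cE(f)$. Put $t=\eta/\sqrt{\cE(f)}\in(0,1]$. Since $(1+t)f_+=tf+(f_+-tf_-)$, convexity gives
\[
(1+t)\Gamma(f_+)\le t\Gamma(f)+\Gamma(f_+-tf_-).
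\]
By \eqref{geweke}, $\Gamma(f_+)\ge\cE(f_+)-\eta^2$ and
\[
\Gamma(f_+-tf_-)\le\cE(f_+)+\cE(tf_-)\le\cE(f_+)+t^2\cE(f).
\]
Hence
\[
\Gamma(f)\ge\cE(f_+)-(1+1/t)\eta^2-t\cE(f)\ge\cE(f_+)-3\eta\sqrt{\cE(f)}.
\]
The same argument gives $\check\Gamma(f)\ge\cE(f_-)-3\eta\sqrt{\cE(f)}$. By \eqref{geweke}, this is the required upper bound for $\Gamma(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Recall that we have shifted the lags so that $\ell=0$. Let $f_+$ and $f_-$ be the parts of \eqref{multi} with $\theta_j>0$ and $\theta_j\le0$. For a density $g$, let $\nu(g)$ be the norm of the projection of $\xi^2$ on $\mathcal P^1$. Let $\check\nu(g)$ be the norm of the projection of $\xi^1$ on $\mathcal P^2\oplus\R\xi^2$. By \eqref{csd},
\[
\nu(g)^2=\int_0^\infty|\cF^{-1}(g\chi_k)|^2dt,\qquad \check\nu(g)^2=\int_{-\infty}^0|\cF^{-1}(g\overline{\chi_k})|^2dt+\Big|\int g\,d\omega_k\Big|^2.
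\]
These are seminorms. Both are at most $\|g\|_k$, which is the norm of the projection on the whole of the other asset. Lemma \ref{lem:angle} gives
\begin{equation}\label{leak}
\Gamma(f_-)\le\frac{\nu(f_-)^2}{1-\rho^2},\qquad \check\Gamma(f_+)\le\frac{\check\nu(f_+)^2}{1-\rho^2}.
\end{equation}

Put $g_j=e^{-\ii\theta_j\lambda}1_{\Lambda_j}$ and $s_j=|\chi_k(2^j\pi)|$. On $\Lambda_j$ we have $s_j/2\le|\chi_k|\le s_j$ and $|\chi_k'|\le s_j/(2^j\pi)$. Hence $s_j^2\le4\cdot2^{-j}\omega_k(\Lambda_j)$, and the total variation of $\chi_k1_{\Lambda_j}$ is at most $6s_j$. Integration by parts shows that $|\cF^{-1}(g_j\chi_k)(t)|$ and $|\cF^{-1}(g_j\overline{\chi_k})(t)|$ are at most $s_j/|t-\theta_j|$. The total variation of $|\chi_k|^21_{\Lambda_j}/(2\pi)$ is at most $s_j^2$, so $|\int g_j\,d\omega_k|\le\min\{1,s_j^2/|\theta_j|\}$. Consequently $\nu(g_j)^2$ for $\theta_j\le0$, and $\check\nu(g_j)^2$ for $\theta_j>0$, are at most
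\[
\min\left\{\omega_k(\Lambda_j),\frac{2s_j^2}{|\theta_j|}\right\}\le\omega_k(\Lambda_j)\min\left\{1,\frac9{2^j|\theta_j|}\right\}.
\]
By \eqref{leak} and the triangle inequality, Lemma \ref{lem:split} applies with
\[
\eta=\frac1{\sqrt{1-\rho^2}}\sum_j|R_j|\sqrt{\omega_k(\Lambda_j)}\,\min\left\{1,\frac3{\sqrt{2^j|\theta_j|}}\right\}.
\]
We have $\cE(f_+)=\sum_{\theta_j>0}\omega_k(\Lambda_j)L_j$ and $\frac{3k}4\eta\sqrt{\cE(f)}=\mathcal R(0,k)$. Since $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, we obtain \eqref{product}. The last claim follows on letting $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\omega_{\kappa/\tau_J}(\Lambda_{J-j+1})=\omega_\kappa(\Lambda_{-j})$. Also $\tau_Jw_{J-j+1}(k)\le2^{-j-1}$ for all $k$, with equality at $k=\infty$. So $\tau_J\mathcal R(\ell,k)$ is bounded, uniformly in $k\le\infty$, by a constant times
\[
\sum_{j=1}^{J+1}2^{-j/2}\min\left\{1,\frac3{\sqrt{2^{J-j+1}|\theta_j-\ell|}}\right\}.
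\]
This tends to zero by dominated convergence. Now apply Theorem \ref{thm:scale}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}

\begin{lemma}\label{lem:group}
Let $\psi$ be real and differentiable a.e., and let $g\in L^2(\R)$ vanish a.e.\ outside $\{\psi'>0\}$. Then the distance of $ge^{-\ii n\psi}$ from $H^2$ tends to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $u_n=\cF^{-1}(ge^{-\ii n\psi})$. By the Parseval identity, continuity of translation in $L^2$ and dominated convergence, for every $s\in\R$,
\[
\int|u_n(t)|^2e^{\ii st/n}dt=\frac1{2\pi}\int g(\lambda-s/n)\overline{g(\lambda)}e^{\ii n\{\psi(\lambda)-\psi(\lambda-s/n)\}}d\lambda\to\frac1{2\pi}\int|g|^2e^{\ii s\psi'}d\lambda.
\]
By L\'evy's continuity theorem, the image of $|u_n|^2dt$ under $t\mapsto t/n$ converges weakly to a measure carried by $(0,\infty)$. Hence $\int_{-\infty}^0|u_n|^2dt\to0$.
\end{proof}

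Replacing $\varphi_a(\lambda)$ by $\varphi_a(\lambda)+\ell_a\lambda$, we may assume that all latencies vanish. Let $v_a^{(n)}$ be the conditional variance of $\xi^a$ given the past of all assets. For each $a$ put
\[
A_a(\lambda)=\{b:\varphi_b'(\lambda)<\varphi_a'(\lambda)\},\qquad s_a=\frac{\det F_{A_a\cup\{a\}}}{\det F_{A_a}},\qquad v_a=\exp\int\log s_a\,d\omega_k.
\]
The group delays are a.e.\ distinct, so the product $\prod_as_a$ telescopes to $\det F$. Each $s_a$ is even and at most one, so $v_a>0$. By Lemma \ref{lem:value} it suffices to show that $v_a^{(n)}\to v_a$ for every $a$.

Fix $a$ and a scalar function $g\in\chi_k+H^2$. Let $\beta(\lambda)\in\mathbb C^d$ be bounded and measurable, with $\beta_a=1$ and $\beta_b(\lambda)=0$ for $b\notin A_a(\lambda)\cup\{a\}$. Put $w_b=g\beta_be^{-\ii n(\varphi_a-\varphi_b)}$. Then $w_a=g$ and $w^*F^{(n)}w=|g|^2\beta^*F\beta$. By Lemma \ref{lem:group}, for $b\ne a$ the distance of $w_b$ from $H^2$ tends to zero. Since $\|F^{(n)}\|\le d$, formula \eqref{variational} gives
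\[
\limsup_{n\to\infty}v_a^{(n)}\le\frac1{2\pi}\int|g|^2\beta^*F\beta\,d\lambda.
\]
The pointwise minimum of $\beta^*F\beta$ under the stated constraints is the Schur complement $s_a$. Use the minimizer where its norm is at most $m$, and $\mathsf e_a$ elsewhere. As $m\to\infty$, dominated convergence allows us to replace $\beta^*F\beta$ by $s_a$. Taking the infimum over $g$ and using Lemma \ref{lem:predict} with $d=1$, we obtain $\limsup_nv_a^{(n)}\le v_a$.

On the other hand, $\det F^{(n)}=\det F$. So Hadamard's inequality and Lemma \ref{lem:predict} give, for every $n$,
\[
\prod_av_a^{(n)}\ge\exp\int\log\det F\,d\omega_k=\prod_av_a.
\]
Together with the $d$ upper bounds, this forces $v_a^{(n)}\to v_a$ for every $a$.\qed

\end{document}
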